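# Quantifier-Free Reasoning with Conjunctive Descriptions Is Tower-Complete in Negative Free Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies quantifier-free sentences whose definite descriptions may be nested arbitrarily but contain no connective other than conjunction. We consider the five free logics for which Indrzejczak and Zawidzki devised analytic tableau calculi. In each of them, satisfiability of such sentences is Tower-hard, so neither closed tableaux nor smallest finite models admit an elementary bound. In the three negative logics, hardness holds already for four identities and one negated identity whose terms contain no connectives at all. For the negative logics the bound is tight: the whole fragment is decidable and belongs to Tower. It becomes undecidable, in all five logics, if descriptions may also use a truth function that is neither constant nor a conjunction.

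## 1 Introduction

*Definite descriptions* (DD) are usually added to free logic by means of Lambert's axiom, according to which an existing object is $\imath x\varphi$ exactly if it is the only existing object satisfying $\varphi$. Indrzejczak and Zawidzki [5] gave analytic tableau calculi for this theory over two positive logics, PFL and PQFL, and three negative ones, NFL, NQFL and NQFL⁻. Their language has no function symbols, because $f(\bar t)$ can be rendered as $\imath xF(\bar t,x)$. They argue that DD can be preferable to function terms in proof search and in finding finite models, and they propose comparing the efficiency of the two devices.

We ask how efficient such calculi can be made. Full first-order logic is undecidable with either device, so the natural test is the quantifier-free case. With function terms, a finite set of ground literals is decided in polynomial time by congruence closure [10], and it has a model of linear size if it has any.

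With DD, quantifiers can be recovered once a description may use negation or disjunction besides conjunction (Proposition 1). What remains are *conjunctive* descriptions, such as 'the man who owns the dog that bit him':
$$\imath x\big(M(x)\wedge O(x,\imath y(D(y)\wedge B(y,x)))\big).$$
They look harmless. In the negative logics, a formula built from them without negation holds in a direct product iff it holds in both factors, so neither negation nor disjunction is definable. However, an inner description may depend on the variable of an outer one, as it does above.

We prove the following about quantifier-free sentences with conjunctive descriptions, with no bound on nesting or on the signature.

1. Satisfiability is Tower-hard in all five logics. In the negative logics, five literals with no connectives inside suffice (Theorem 1). Hence no sound modification of the calculi with elementarily checkable proofs has proofs of elementary size, and smallest finite models are not elementarily bounded either (Corollary 1).
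2. In the negative logics, satisfiability is decidable and Tower-complete (Theorem 2).

Section 2 fixes the syntax and semantics, and Section 3 proves the lower bounds. Section 4 introduces a focused calculus for conjunctive descriptions. In Section 5 we show that it is sound for certain finite objects and complete for ordinary models, which gives the upper bound. Section 6 discusses earlier work, and Section 7 lists what remains open. Two routine proofs are placed in the Appendix.

## 2 Preliminaries

### 2.1 Syntax

We use the language of [5]. It has variables $x,y,z,\dots$, parameters $a,b,c,\dots$, predicates, identity, the existence predicate $\mathtt E$ (absent from NQFL⁻), and the operators $\neg,\wedge,\forall,\imath$. Sentences may contain parameters. *Conjunctive* terms and formulas are given by
$$t::=x\mid a\mid \imath x\varphi,\qquad\qquad \varphi::=P(t_1,\dots,t_n)\mid t_1=t_2\mid \mathtt Et\mid\varphi\wedge\varphi .$$
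By $\mathsf{CD}$ we denote the set of Boolean combinations of conjunctive sentences. A conjunctive term is *bare* if $\wedge$ does not occur in it.

### 2.2 Semantics

A model has a domain $D$, a set $D_{\mathtt E}\subseteq D$ of existing objects, and an interpretation of the predicates. Parameters take values in $D$ in PFL and NFL, and in $D_{\mathtt E}$ in the other three logics.

If exactly one existing object satisfies $\varphi$, it is the value of $\imath x\varphi$. Otherwise $\imath x\varphi$ has no value in $D_{\mathtt E}$. Thus uniqueness is understood among existing objects, as in Lambert's axiom. A term *denotes* if it has a value in $D_{\mathtt E}$. In the negative logics, an atom with a non-denoting argument is false. In the positive logics, such arguments take values outside $D_{\mathtt E}$, and these values will not matter to us.

In all five logics we therefore have, for existing $b$:
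$$b=\imath x\varphi\quad\text{iff}\quad b\text{ is the only existing object satisfying }\varphi.\tag{$*$}$$

A function is *elementary* if it is computable in time bounded by a tower of exponentials of fixed height. The class Tower consists of the problems decidable in time bounded by a tower of exponentials whose height is elementary in the input length [13]. Hardness refers to elementary many-one reductions. Tower is closed under complement, and no Tower-hard problem is elementary.

## 3 Lower Bounds

By $(*)$, the identity $b=\imath y\varphi$ can serve as the negated quantifier 'no $y\neq b$ satisfies $\varphi$', but only where $b$ itself is known to satisfy $\varphi$. We cannot secure this condition with a disjunct $y=b$. We shall instead arrange that every object arising in a computation brings with it the facts about $b$ that will be needed later.

### 3.1 Evaluation of λ-Terms

We rely on Statman's theorem [15] in the following form.

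**Fact 1** ([11, Theorem 3.1]). *It is Tower-hard to decide whether a closed simply typed λ-term of type $o\to o\to o$ is β-equal to $\lambda xy.x$.*

Applying such a term to two constants $\mathsf{tt},\mathsf{ff}$ of type $o$ gives a closed term $M_*$ of type $o$ whose normal form is one of these constants. After η-expansion, which takes elementary time, we may assume that $M_*$ is *long*. A long term has the form
$$M=\lambda x_1\dots x_m.\,HM_1\dots M_k\qquad(m,k\geq0),\tag{1}$$
where the body has type $o$, the $M_i$ are long, and $H$ is a constant, a variable, or a long term beginning with λ. The *operands* of $M$ are $M_1,\dots,M_k$ and, if $H$ begins with λ, also $M_{k+1}:=H$. Let $r$ bound $m$ and $k+1$ throughout $M_*$.

We evaluate $M_*$ on a variant of Krivine's machine [6]. A *closure* is a pair $(M,e)$, where $e$ assigns an *address* $(u,j)$ to each free variable of $M$. At stage $n$ the machine has a current closure $(M^n,e^n)$ and lists of closures $L_0,\dots,L_n$. The address $(u,j)$ points to $L_u(j)$. Initially $M^0=M_*$, and $e^0$ and $L_0$ are empty.

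Let $M^n$ have the form (1). If $H$ is a constant, the machine stops with answer $H$. Otherwise it does the following.

- It extends $e^n$ to $e'$ by $x_l\mapsto(n,l)$ for $l\le m$.
- It sets $L_{n+1}(i)=(M_i,e')$ for every operand $M_i$.
- It *follows* an address $(u,j)$, namely $e'(H)$ if $H$ is a variable and $(n+1,k+1)$ otherwise. The next current closure is $L_u(j)$.

**Lemma 1.** *The machine stops, and its answer is the normal form of $M_*$.*

*Proof.* All addresses occurring in $L_u$ have first component below $u$. Hence each closure unfolds to a closed term when its variables are recursively replaced by the closures they point to. By induction on $n$, the unfolding of $(M^n,e^n)$ applied to the unfoldings of $L_n(1),\dots,L_n(m)$ is well typed of type $o$. In $m$ β-steps it reduces to the corresponding term of stage $n+1$, or to the answer.

By strong normalisation, an infinite run would have $m=0$ from some stage on. From then on every head would be a variable, and the first components of the addresses followed would strictly decrease. This is impossible. ∎

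### 3.2 The Reduction

Take binary predicates $S_0,\dots,S_r$ and parameters $b,c$. Let $G(y)$ be $\bigwedge_{i=0}^r S_i(y,b)$. Intuitively, objects other than $b$ are stages, $S_0$ links a stage to the next one, and $S_j(u,y)$ for $j\geq1$ says that stage $y$ was reached by following $(u,j)$.

In formulas, the first components of addresses are individual variables. When evaluating formulas we write objects in their place. For $M$ as in (1), define
$$\mathrm{Acc}^e_M(z):=\begin{cases}S_0(b,b)&\text{if }H=\mathsf{tt},\\ b=z&\text{if }H=\mathsf{ff},\\ b=\imath y\,\mathrm{Step}^e_M(z,y)&\text{otherwise,}\end{cases}$$
$$\mathrm{Step}^e_M(z,y):=S_0(z,y)\wedge S_j(u,y)\wedge G(y)\wedge\bigwedge_i b=\imath z'\big(S_i(y,z')\wedge\mathrm{Acc}^{e'}_{M_i}(z')\big).$$
Here $i$ ranges over the operands, $y$ and $z'$ are new variables, and $e'$ extends $e$ by $x_l\mapsto(z,l)$. The pair $(u,j)$ is $e'(H)$ if $H$ is a variable, and $(y,k+1)$ otherwise. Finally, let
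$$\Sigma:=\bigwedge_{i=0}^r b=\imath zS_i(b,z)\ \wedge\ G(c)\ \wedge\ \neg\mathrm{Acc}^{\emptyset}_{M_*}(c).$$
For PFL we add the conjuncts $\mathtt Eb$ and $\mathtt Ec$. In the other logics, $b$ and $c$ exist in every model of $\Sigma$ anyway.

The sentence $\Sigma$ belongs to $\mathsf{CD}$ and has size polynomial in that of $M_*$. By $(*)$, its truth depends only on the existing part of a model. Call an existing object $d$ *good* if $G(d)$ holds.

**Lemma 2.** *In a model of $\Sigma$, suppose that all objects occurring in $e$ are good. Then:*

*(a) $\mathrm{Step}^e_M(d,b)$ holds for every good $d$, provided that $H$ is not a constant;*

*(b) $\mathrm{Acc}^e_M(b)$ holds.*

*Proof.* For existing $z$, $S_i(b,z)$ holds iff $z=b$. In particular, $b$ is good. We argue by induction on $M$.

In (a), the first three conjuncts hold because $d$, $u$ and $b$ are good. The body of the $i$th description can be satisfied only by $b$, and $b$ satisfies it by (b) for $M_i$.

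Claim (b) is clear if $H$ is a constant. Otherwise $y=b$ satisfies $\mathrm{Step}^e_M(b,y)$ by (a), and the conjunct $S_0(b,y)$ excludes any other solution. ∎

**Lemma 3.** *If the answer is $\mathsf{tt}$, then $\Sigma$ is unsatisfiable. If the answer is $\mathsf{ff}$, then $\Sigma$ has a finite model.*

*Proof.* Let $\ell$ be the last stage. Given objects $d_0,d_1,\dots$, write $\mathrm{Acc}_n$ and $\mathrm{Step}_n$ for the formulas of the closure $(M^n,e^n)$, with each stage number $u$ in an address read as $d_u$.

Suppose that $\Sigma$ has a model. We find good objects $d_0,\dots,d_\ell$ such that each $\mathrm{Acc}_n(d_n)$ is false and each $\mathrm{Step}_n(d_n,d_{n+1})$ is true. Start with $d_0=c$.

Let $n<\ell$. By Lemma 2(a), $b$ satisfies $\mathrm{Step}_n(d_n,y)$. Since $\mathrm{Acc}_n(d_n)$ is false, so does some existing $d_{n+1}\ne b$. This object is good, and $S_j(d_u,d_{n+1})$ holds for the address $(u,j)$ followed at stage $n$. Here $1\leq u\leq n+1$, as $M_*$ has no initial λ. The $j$th description in the true formula $\mathrm{Step}_{u-1}(d_{u-1},d_u)$ says that only $b$ satisfies $S_j(d_u,z')\wedge\mathrm{Acc}_{n+1}(z')$. Hence $\mathrm{Acc}_{n+1}(d_{n+1})$ is false.

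In the end $\mathrm{Acc}_\ell(d_\ell)$ is false. Since $S_0(b,b)$ is true, the answer is not $\mathsf{tt}$.

Now let the answer be $\mathsf{ff}$. Take $D_{\mathtt E}=\{b,0,\dots,\ell\}$, with $c=0$ and $d_n=n$. Add one non-existent object as the value of all non-denoting descriptions. Let the true atoms be:

- $S_i(d,b)$, for all $i$ and all existing $d$;
- $S_0(n,n+1)$, for $n<\ell$;
- $S_j(u,n+1)$, where $(u,j)$ is the address followed at stage $n<\ell$.

The unnegated conjuncts of $\Sigma$ hold, and every existing object is good. We show by downward induction that $\mathrm{Acc}_n(n)$ is false. For $n=\ell$ it says $b=\ell$.

For $n<\ell$ it suffices to verify $\mathrm{Step}_n(n,n+1)$. Its first three conjuncts hold by definition. The body of its $i$th description is satisfied by $b$, by Lemma 2(b). Any other $z'$ with $S_i(n+1,z')$ is a stage $p\geq n+1$ whose current closure is $L_{n+1}(i)$. The second conjunct of that body is then $\mathrm{Acc}_p(p)$, which is false. So $b$ is the only solution, as required.

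Taking $n=0$ shows that $\Sigma$ is true. ∎

**Theorem 1 (Hardness).** *Satisfiability of $\mathsf{CD}$-sentences is Tower-hard in each of the five logics. In NFL, NQFL and NQFL⁻ it is Tower-hard already for sentences*
$$b=t_1\wedge b=t_2\wedge b=t_3\wedge b=t_4\wedge b\neq t_5\tag{2}$$
*in which all the $t_i$ are bare.*

*Proof.* The first claim follows from Fact 1 and Lemmas 1 and 3.

For the second, take new predicates $F_i,Q,R$, and abbreviate $\imath vQ(t,v)$ by $q(t)$, with $v$ new. Consider the identities
$$b=q(b),\qquad b=\imath x\,(q(x)=q(x)),\qquad b=\imath vR(b,b,v).\tag{3}$$
In a negative logic, the first two imply that $q(t)$ denotes iff $t$ has the value $b$, and that its value is then $b$. So under (3),
$$b=t\wedge b=t'\quad\text{is equivalent to}\quad b=\imath vR(q(t),q(t'),v).\tag{4}$$

Replace each atom $S_i(u,v)$ in $\Sigma$ by $b=\imath xF_i(u,v,x)$. Remove all conjunctions inside descriptions by (4), innermost first, and merge the unnegated conjuncts in the same way. Together with (3), this gives a sentence of the form (2).

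A model of this sentence yields a model of $\Sigma$ if each $S_i$ is defined by its replacement. Conversely, a model of $\Sigma$ yields a model of the new sentence on the same domain, with $F_i=S_i\times\{b\}$, $Q=\{(b,b)\}$ and $R=\{(b,b,b)\}$. ∎

### 3.3 Consequences and Further Connectives

**Corollary 1.** *In none of the five logics is there an elementary function $f$ with either of the following properties:*

*(a) every unsatisfiable $\mathsf{CD}$-sentence of length $n$ has a closed tableau with at most $f(n)$ nodes in the calculus of [5];*

*(b) every $\mathsf{CD}$-sentence of length $n$ that has a finite model has a model with at most $f(n)$ existing objects.*

*In the negative logics this remains true for sentences of the form (2). With size counted in symbols, (a) fails for every sound proof system whose proofs can be checked in elementary time.*

*Proof.* Any such bound would let us decide the instances of Theorem 1 in elementary time by exhaustive search. For (a), a rule of [5] adds formulas of length at most quadratic in that of the longest formula on the branch, so elementarily many nodes contain elementarily many symbols. For (b), the satisfiable instances have finite models by Lemma 3, and their truth depends only on the existing part of a model. ∎

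The restriction to conjunction cannot be relaxed.

**Proposition 1.** *Let $g$ be a truth function that is neither constant nor a conjunction of some of its arguments. If a connective for $g$ is admitted in the grammar of conjunctive formulas, satisfiability of the resulting quantifier-free sentences is undecidable in each of the five logics.*

*Proof.* Require $b$ and $c$ to exist and to be distinct. Then $b=b$ and $b=c$ serve as truth constants.

If $g$ is not monotone, fixing all but one of its arguments suitably gives negation, and hence disjunction. If $g$ is monotone, there are two distinct minimal sets $V,V'$ of arguments whose truth makes it true. Put truth on $V\cap V'$, $\varphi$ on $V\setminus V'$, $\psi$ on $V'\setminus V$, and falsity elsewhere. This gives $\varphi\vee\psi$.

By $(*)$ we can now express $\neg\varphi$ by $b=\imath y(y=b\vee(y=c\wedge\varphi))$, with $y$ new, and $\forall x\varphi$ by $\varphi[x/b]\wedge b=\imath x(x=b\vee\neg\varphi)$. Thus first-order satisfiability in structures with at least two elements reduces to our problem. ∎

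## 4 A Focused Calculus

In this section and the next we consider only the negative logics. In NFL, a conjunctive formula containing a non-denoting parameter is false, by a simple induction. If $D_{\mathtt E}$ is empty, so is every atom with an argument. By going through the possible sets of non-denoting parameters, and treating the empty domain by truth tables, we reduce NFL to NQFL. The logic NQFL⁻ is a fragment of NQFL. We may therefore work with ordinary first-order structures, whose elements are the existing objects.

### 4.1 Flat Formulas

Variables and parameters are jointly called *names*. A *flat formula* is a finite, possibly empty, conjunction of *items*. An item is an atom $P(\bar a)$ on names, an identity between names, or a *block*
$$[\bar y:=\bar s]\,\eta .$$
Here $\eta=\eta(\bar y)$ is flat, $\bar y$ is a tuple of distinct variables bound in $\eta$, and $\bar s$ is an equally long tuple of free names. The block says that $\bar s$ is the only tuple satisfying $\eta$. Bound variables are renamed as needed, and 'the names of a formula' always means its free names.

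The *depth* of a flat formula is the nesting depth of its blocks. Its *width* is $0$ for atoms and identities, is the maximum over the items for conjunctions, and satisfies $\mathrm{wd}([\bar y:=\bar s]\eta)=|\bar y|+\mathrm{wd}(\eta)$.

**Lemma 4.** *Every conjunctive formula can be converted in elementary time into an equivalent formula $\exists\bar z(\varepsilon\wedge\theta)$, where $\varepsilon$ is a conjunction of identities between names and $\theta$ is a flat formula containing no identities.*

The proof is in the Appendix. From now on, flat formulas contain no identities.

Given a $\mathsf{CD}$-sentence, choose truth values for its conjunctive components that make it true. Apply Lemma 4 to the conjunction of the true components and regard $\bar z$ as new parameters. Then choose which parameters are equal, respecting $\varepsilon$, and merge the equal ones. The outcome is called a *case*. It consists of:

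- a finite set $A$ of names, which we may assume non-empty;
- a flat formula $\alpha_0$ with names in $A$;
- finitely many *rejected* sentences $\exists\bar z(\varepsilon\wedge\theta)$ with names in $A$, obtained from the false components.

A case is *satisfiable* if, in some structure, the names in $A$ have distinct values, $\alpha_0$ is true, and all rejected sentences are false. A sentence has elementarily many cases, and it is satisfiable iff one of them is.

Fix a case. Let $\Delta$ consist of all formulas $\theta(\bar a)$ such that $\exists\bar z(\varepsilon\wedge\theta)$ is rejected, $\bar a$ is a tuple from $A$, and each identity in $\varepsilon(\bar a)$ has the same name on both sides. Let $N$ be $|A|$ plus the greatest width of a formula in $\Delta\cup\{\alpha_0\}$.

### 4.2 Rules

Let $\langle\theta\rangle$ be the least set that contains the items of $\theta$ and, with each block $[\bar y:=\bar s]\eta$, the items of $\eta(\bar s)$. A *context* $\Gamma$ is a finite union of such sets.

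A *witness* for $[\bar y:=\bar s]\eta$ is a tuple $\bar w\neq\bar s$ such that each $w_i$ is either $s_i$ or a fresh name, and $s_i$ is $s_j$ whenever $w_i$ is $w_j$. It stands for a hypothetical second solution. Up to renaming of fresh names, a block has finitely many witnesses.

The *retraction* $\beta$ of a witness sends each $w_i$ to $s_i$ and fixes all other names. We write $u\sim_{\bar w}v$ if $\beta u=\beta v$. Relations and maps act on tuples componentwise.

The calculus derives judgements $\Gamma\vdash\theta$ and $\Gamma\vdash_\sim\bot$, where the *focus* $\sim$ is an equivalence relation on names.

- **(At)** $\Gamma\vdash P(\bar a)$ if $P(\bar a)\in\Gamma$.
- **(∧)** $\Gamma\vdash\theta$ if $\Gamma$ derives each item of the conjunction $\theta$.
- **(U)** $\Gamma\vdash[\bar y:=\bar s]\eta$ if $\Gamma\vdash\eta(\bar s)$ and, for every witness $\bar w$, we have $\Gamma\cup\langle\eta(\bar w)\rangle\vdash_{\sim_{\bar w}}\bot$.
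- **(⊥)** $\Gamma\vdash_\sim\bot$ if there are $[\bar y:=\bar s]\eta\in\Gamma$ and $\bar z\neq\bar s$ with $\bar z\sim\bar s$ and $\Gamma\vdash\eta(\bar z)$.

The condition $\bar z\sim\bar s$ means that, once a witness has been introduced, only the most recent one may be attacked. Note also that a derivation of $\Gamma\vdash\theta$ contains a derivation from $\Gamma$ of every member of $\langle\theta\rangle$.

Let $\Gamma_0=\langle\alpha_0\rangle$, and let $\sim_0$ have $A$ as one class and singletons as its other classes. The case is *consistent* if neither $\Gamma_0\vdash_{\sim_0}\bot$ nor any $\Gamma_0\vdash\theta$ with $\theta\in\Delta$ is derivable.

**Lemma 5.**

*(a) (Substitution) Let $h$ be a map on names with $h\Gamma\subseteq\Gamma'$. Then $\Gamma\vdash\theta$ implies $\Gamma'\vdash h\theta$. If $h$ maps each $\sim$-class injectively into a $\sim'$-class, then $\Gamma\vdash_\sim\bot$ implies $\Gamma'\vdash_{\sim'}\bot$. In particular, weakening is admissible.*

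*(b) (Identity) If $\langle\theta\rangle\subseteq\Gamma$, then $\Gamma\vdash\theta$.*

*(c) (Cut) If $\Gamma\vdash\theta$, then every judgement derivable from $\Gamma\cup\langle\theta\rangle$ is derivable from $\Gamma$, with the same focus.*

This proof is also in the Appendix.

## 5 Soundness and Completeness

### 5.1 Soundness

We prove soundness with respect to finite objects that describe at most $N$ names at a time. Let $\mathcal S$ consist of all identities between names and all results of substituting names for names in subformulas of $\alpha_0$ and of members of $\Delta$. Bodies of blocks count as subformulas.

A *quasi-model* provides the following data.

- For each set $Z$ of at most $N$ names, there is a finite set $T(Z)$ of *types*. Each type $\tau$ declares every $\chi\in\mathcal S$ with names in $Z$ true ($\tau\models\chi$) or false.
- On each $T(Z)$ there are equivalence relations ${\equiv_0}\supseteq{\equiv_1}\supseteq\dots\supseteq{\equiv_N}$.
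- For each $f\colon Z'\to Z$ there is a map $f^*\colon T(Z)\to T(Z')$, with $\mathrm{id}^*=\mathrm{id}$ and $(fg)^*=g^*f^*$.

If $f$ is an inclusion, we write $\tau|Z'$ for $f^*\tau$ and say that $\tau$ *extends* $\tau|Z'$. The data must satisfy five conditions.

- **(Q1)** $f^*\tau\models\chi$ iff $\tau\models f\chi$. Each $f^*$ preserves each $\equiv_k$. Types related by $\equiv_0$ agree on atoms and identities.
- **(Q2)** A conjunction is true iff all its items are. The identities true in a type form an equivalence relation, and replacing names by equivalent ones preserves truth.
- **(Q3)** Let $\tau\in T(Z)$, and let $U=[\bar y:=\bar s]\eta\in\mathcal S$ have its names in $Z$, with $\bar y$ outside $Z$.
  - If $\tau\models U$, then $\tau\models\eta(\bar s)$, and $\tau\models\eta(\bar z)$ implies $\tau\models z_i=s_i$ for all $i$.
  - If $\tau\not\models U$, $\tau\models\eta(\bar s)$ and $|Z|+|\bar y|\le N$, then some extension of $\tau$ to $Z\cup\bar y$ makes $\eta(\bar y)$ true and some $y_i=s_i$ false.
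- **(Q4)** Let $I\subseteq Y$, $W\cap Y=\emptyset$, $|Y\cup W|\le N$ and $k<N$. If $\mu\in T(I\cup W)$ and $\sigma\in T(Y)$ satisfy $\mu|I\equiv_{k+1}\sigma|I$, then $\sigma$ has an extension $\rho\in T(Y\cup W)$ with $\rho|(I\cup W)\equiv_k\mu$.
- **(Q5)** Some $\tau_0\in T(A)$ makes $\alpha_0$ true, and makes false all members of $\Delta$ and all identities between distinct names.

By (Q2) and (Q3), a type that makes $\theta$ true makes all of $\langle\theta\rangle$ true. Since bijections act invertibly, a quasi-model can be specified, and its conditions checked, on the subsets of one fixed set of $N$ names containing $A$.

**Lemma 6.** *A satisfiable case has a quasi-model whose size is bounded by a tower of exponentials of height elementary in the size of the case.*

*Proof.* Take a structure satisfying the case, in the finite signature of the case. Let $T(Z)$ be the set of assignments of elements to $Z$, modulo agreement on first-order formulas of quantifier depth at most $N^2$. Let $\equiv_k$ be agreement up to depth $kN$, and let $f^*$ be composition with $f$.

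Members of $\mathcal S$ have first-order equivalents of depth at most $N$, so their truth values are well defined. Conditions (Q1)–(Q3) and (Q5) are immediate. For (Q4), the $\equiv_k$-class of $\mu$ is defined by a single formula of depth at most $kN$. Quantifying $W$ existentially gives a formula over $I$ of depth at most $(k+1)N$. This formula holds in $\sigma$, which provides $\rho$.

Each quantifier adds one exponential to the usual count of inequivalent formulas, and the size bound follows. ∎

**Lemma 7 (Soundness).** *A case that has a quasi-model is consistent.*

*Proof.* Suppose that some derivation shows the case to be inconsistent. We climb it in rounds $v=0,1,2,\dots$, passing each time to a proper subderivation, which is absurd. The contexts met on the way contain unboundedly many names, so we attach types only to certain small sets of names. To keep these types compatible, we allow a type to replace a witness by its retraction.

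**Data.** Round $v$ supplies a set $W_v$ of new names, formulas $\alpha_v,\gamma_v$, sets $X_v,Y_v$ containing their respective names, and types $\mu_v\in T(X_v)$ and $\rho_v\in T(Y_v)$. Put $\Gamma_v=\langle\alpha_0\rangle\cup\dots\cup\langle\alpha_v\rangle$.

For $v=0$ we take $W_0=X_0=Y_0=A$ and $\mu_0=\rho_0=\tau_0$. For $v>0$, the formula $\alpha_v$ will be $\eta(\bar w)$ for a witness $\bar w$ of a block $[\bar y:=\bar s]\eta\in\langle\gamma_{v-1}\rangle$. The fresh names of this witness form $W_v$, and its retraction is $\beta_v$. Moreover, $X_v=Y_{v-1}\cup W_v$, and either $Y_v=X_v$ or
$$Y_v=X_q\cup W'\quad\text{with } q<v,\ \ \emptyset\ne W'\subseteq W_v,\ \ \beta_vW'\subseteq X_q.\tag{5}$$

Call the sets $X_v,Y_v$ *views*. For a set $Z$ of names, let $Z^{\le u}=Z\cap(W_0\cup\dots\cup W_u)$, and define $Z^{<u}$ similarly. The shapes just described give the following by induction. If a view $Z$ meets $W_u$, where $u>0$, then $Z^{\le u}$ is $X_u$ or $Y_u$, the set $Z^{<u}$ is a view, and $\beta_u$ maps $Z^{\le u}$ into $Z^{<u}$.

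A type $\tau$ on a view $Z$ is *admissible* if $\tau|A=\tau_0$ and, for each $u>0$ such that $W_u$ meets $Z$, one of the following holds:

- $\tau$ *keeps* $u$: the pair $(Z^{\le u},\tau|Z^{\le u})$ is $(X_u,\mu_u)$ or $(Y_u,\rho_u)$;
- $\tau$ *forgets* $u$: $\tau|Z^{\le u}=\beta_u^*(\tau|Z^{<u})$.

Admissibility is inherited by the restrictions $\tau|Z^{\le u}$. Conversely, an admissible type on $Z^{\le u}$ extends to an admissible type on $Z$ by forgetting all later rounds.

**Invariants.** We maintain the following for every $v$.

- **(I0)** $\mu_v\models\alpha_v$ and $\rho_v\not\models\gamma_v$. The subderivation reached in round $v$ proves $\Gamma_v\vdash\gamma_v$. Both $|X_v|+\mathrm{wd}(\alpha_v)$ and $|Y_v|+\mathrm{wd}(\gamma_v)$ are at most $N$.
- **(I1)** The types $\mu_v$ and $\rho_v$ are admissible, and they are equal if $X_v=Y_v$. For $J=X_v\cap Y_v$ we have $\mu_v|J\equiv_{N-|J|}\rho_v|J$.
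- **(I2)** Every admissible type on $X_v$ makes $\alpha_v$ true.
- **(I3)** If $v>0$, every admissible type on $Y_v$ that forgets $v$ makes $\gamma_v$ true.

Let $\gamma_0$ be the derived member of $\Delta$, or else the premise $\eta(\bar z)$ of the final rule (⊥). It is false in $\tau_0$ by (Q5) and (Q3), so the invariants hold for $v=0$. Now let $v>0$, and assume them for all earlier rounds.

**Claim.** *An atom in $\Gamma_{v-1}$ whose names lie in a view $Z$ is true in every admissible type $\tau$ on $Z$.*

First note that, for $0<u<v$, the map $\beta_u$ sends atoms of $\Gamma_u$ into $\Gamma_{u-1}$. Indeed, it fixes $\Gamma_{u-1}$ and sends $\langle\alpha_u\rangle$ into $\langle\gamma_{u-1}\rangle$. The atoms of the latter set are derivable from $\Gamma_{u-1}$, and so belong to it.

We use induction on the last round $u$ that contributes a name to the atom, with $u=0$ if it has no names. Later retractions fix the atom, so it belongs to $\Gamma_u$. If $u=0$, it is true in $\tau_0$. Otherwise it belongs to $\langle\alpha_u\rangle$, so its names lie in $X_u$ and it is true in $\mu_u$. If $\tau$ keeps $u$, the atom is true in $\tau$ by (I1) and (Q1). If $\tau$ forgets $u$, the atom has the same truth value as its $\beta_u$-image, to which the induction hypothesis applies. This proves the Claim.

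**Choosing $\alpha_v$ and $\mu_v$.** Take a member of $\langle\gamma_{v-1}\rangle$ of least depth that is false in $\rho_{v-1}$. It is derivable from $\Gamma_{v-1}$, so by the Claim it is not an atom. Hence it is a block $U=[\bar y:=\bar s]\eta$, and minimality gives
$$\rho_{v-1}\models\eta(\bar s).\tag{6}$$

Rename $\bar y$ to be fresh. By (I0) and (Q3), some extension $\tau'$ of $\rho_{v-1}$ makes $\eta(\bar y)$ true and some $y_i=s_i$ false. Put $w_i=s_i$ if $\tau'\models y_i=s_i$. Otherwise put $w_i=y_j$ for the least $j$ such that $s_j$ is $s_i$ and $\tau'\models y_j=y_i$.

This is a witness, and it determines $\alpha_v$, $W_v$, $\beta_v$ and $X_v$. Let $\mu_v=\tau'|X_v$. By (Q2), $\mu_v\models\alpha_v$, and
$$\text{distinct names related by }\sim_{\bar w}\text{ lie in }X_v,\text{ and their identity is false in }\mu_v.\tag{7}$$

**Choosing $\gamma_v$.** The derivation of $U$ contains a derivation of $\Gamma_v\vdash_{\sim_{\bar w}}\bot$. It ends with (⊥), applied to a tuple $\bar z$ and a block $U'=[\bar y':=\bar s']\eta'\in\langle\alpha_q\rangle$, for some $q\le v$. Let $\gamma_v=\eta'(\bar z)$, and let $Y_v$ be $X_q$ together with the names in $\bar z$.

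If $q=v$, then $Y_v=X_v$ by (7). If $q<v$, then each $z_i$ is either $s'_i$ or a name in $W_v$ retracted to $s'_i$, so (5) holds. The width bounds in (I0) are preserved, since opening a block adds no more names than it has bound variables.

**Choosing $\rho_v$.** If $Y_v=X_v$, put $\rho_v=\mu_v$. Otherwise (5) holds, and we let $I=Y_{v-1}\cap X_q$. Let $u$ be the last round such that $W_u$ meets $I$ and $\rho_{v-1}$ keeps $u$, with $u=0$ if there is none.

Each of $Y_{v-1}^{\le u}$ and $X_q^{\le u}$ is $X_u$ or $Y_u$. Give $X_q^{\le u}$ the corresponding type, $\mu_u$ or $\rho_u$. Extend it to an admissible type $\sigma$ on $X_q$ by forgetting all later rounds.

If $Y_{v-1}^{\le u}=X_q^{\le u}$, then $\rho_{v-1}$ and $\sigma$ coincide on this set. Otherwise $I^{\le u}=X_u\cap Y_u$, and (I1) applies. In both cases the restrictions of the two types to $I^{\le u}$ are related by $\equiv_{N-|I|}$.

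Every later round $t$ such that $W_t$ meets $I$ is forgotten by both types, and $\beta_t$ maps $I^{\le t}$ into $I^{<t}$. Thus both restrictions to $I^{\le t}$ arise from the restrictions to $I^{<t}$ by the same map $\beta_t^*$. Repeated use of (Q1) gives
$$\mu_v|I=\rho_{v-1}|I\ \equiv_{N-|I|}\ \sigma|I.$$
By (Q4), $\sigma$ extends to a type $\rho_v$ on $Y_v$ whose restriction to $I\cup W'=X_v\cap Y_v$ is related to that of $\mu_v$ by $\equiv_{N-|I|-1}$. Since $W'\neq\emptyset$, this is the agreement required in (I1).

With either choice of $\rho_v$, both new types extend admissible ones and keep $v$. So (I1) holds.

**The remaining invariants.** We have $\rho_v\models\alpha_q$, by (I2) if $q<v$, and because $\rho_v=\mu_v$ if $q=v$. Hence $\rho_v\models U'$. Choose $i$ such that $z_i$ and $s_i'$ are distinct names. By (7) they lie in $X_v\cap Y_v$, and their identity is false in $\mu_v$, hence also in $\rho_v$. Now (Q3) gives $\rho_v\not\models\gamma_v$, which completes (I0).

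For (I2), let $\tau$ be admissible on $X_v$. If it keeps $v$, it is $\mu_v$. If it forgets $v$, we must show that $\tau|Y_{v-1}$ makes $\beta_v\alpha_v=\eta(\bar s)$ true. If this restriction is $\rho_{v-1}$, use (6). Otherwise it forgets $v-1$. Then it makes $\gamma_{v-1}$ true by (I3), and the items of $\eta(\bar s)$ belong to $\langle\gamma_{v-1}\rangle$.

For (I3), let $\tau$ be admissible on $Y_v$ and forget $v$. Its restriction to $X_q$ is admissible, so by (I2) it makes $U'$ true, and hence also $\eta'(\bar s')$. The formulas $\eta'(\bar s')$ and $\gamma_v=\eta'(\bar z)$ have the same image under $\beta_v$. Therefore $\tau\models\gamma_v$.

The climb thus never ends, which is the required contradiction. ∎

### 5.2 Completeness

**Lemma 8 (Completeness).** *A consistent case is satisfiable.*

*Proof.* We build contexts $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ over finite sets of names $A=A_0\subseteq A_1\subseteq\cdots$. List all blocks so that each occurs infinitely often, and let $U=[\bar y:=\bar s]\eta$ be the $n$th.

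Suppose that the names of $U$ lie in $A_n$, that $\Gamma_n\vdash\eta(\bar s)$, and that $\Gamma_n\nvdash U$. Then there is a witness $\bar w$, with fresh names outside $A_n$, such that
$$\Gamma_{n+1}:=\Gamma_n\cup\langle\eta(\bar w)\rangle\ \nvdash_{\sim_{\bar w}}\bot.\tag{8}$$
Add its fresh names to $A_n$ to obtain $A_{n+1}$. In all other cases change nothing.

The retraction $\beta$ of $\bar w$ maps $\Gamma_{n+1}$ into $\Gamma_n\cup\langle\eta(\bar s)\rangle$. By substitution and cut,
$$\Gamma_{n+1}\vdash\theta\quad\text{implies}\quad\Gamma_n\vdash\beta\theta.\tag{9}$$
In particular, derivability of a formula does not depend on $n$ once its names are present.

Next we show by induction on $n$ that, for all blocks and tuples over $A_n$,
$$\Gamma_n\vdash[\bar y:=\bar s]\eta\ \text{ and }\ \Gamma_n\vdash\eta(\bar z)\quad\text{imply}\quad\bar z=\bar s.\tag{10}$$
If (10) fails, then weakening, (⊥) and cut give $\Gamma_n\vdash_\sim\bot$ for every focus with $\bar z\sim\bar s$. For $n=0$ this contradicts consistency. After a step that adds a witness $\bar w$, (9) and the induction hypothesis give $\beta\bar z=\beta\bar s$, that is, $\bar z\sim_{\bar w}\bar s$. A failure of (10) would then contradict (8).

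Consider the structure on $\bigcup_nA_n$ whose true atoms are those in $\bigcup_n\Gamma_n$. We show by induction on depth that a flat formula is true in it iff it is derivable from some $\Gamma_n$. Only blocks $U=[\bar y:=\bar s]\eta$ need an argument.

- If $U$ is derivable, then so is $\eta(\bar s)$, and by (10) there is no other solution. So $U$ is true.
- If $\eta(\bar s)$ is not derivable, then it is false, and so is $U$.
- If $\eta(\bar s)$ is derivable and $U$ is not, then a witness $\bar w$ for $U$ was added at some step. By Lemma 5(b) it is a second solution, so $U$ is false.

The names in $A$ are distinct elements, and $\alpha_0$ is true by Lemma 5(b). Suppose that a rejected sentence $\exists\bar z(\varepsilon\wedge\theta)$ were made true by a tuple $\bar d$. Then $\Gamma_n\vdash\theta(\bar d)$ for some $n$ with $\bar d$ in $A_n$, and each identity in $\varepsilon(\bar d)$ has identical sides. Repeated use of (9) retracts $\bar d$ to a tuple $\bar a$ in $A$ with $\Gamma_0\vdash\theta(\bar a)$ and $\theta(\bar a)\in\Delta$. This contradicts consistency. ∎

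**Theorem 2 (Exact complexity).** *In NFL, NQFL and NQFL⁻, satisfiability of $\mathsf{CD}$-sentences is decidable and Tower-complete.*

*Proof.* By Lemmas 6, 7 and 8, a case is satisfiable iff it has a quasi-model within the bound of Lemma 6. We go through all cases and all candidate quasi-models of that size. The time needed is elementary in this bound and the input length, so the problem belongs to Tower. Hardness is Theorem 1. ∎

## 6 Related Work

The calculi of [5], like the recent tableau rules of Kürbis [7] for positive theories of DD, come with adequacy results but no complexity bounds. The closest complexity results known to us are due to Artale, Mazzullo, Ozaki and Wolter [1]. They show that description logics with DD remain PTime-complete in the case of $\mathcal{ELO}^\iota_u$ and ExpTime-complete in the case of $\mathcal{ALCO}^\iota_u$. Their polynomial algorithm keeps a potential second instance of each concept name and discards it when uniqueness is derived, an idea that our witnesses share. Their descriptions, however, are closed terms, whereas Theorem 1 exploits the dependence of inner descriptions on outer variables.

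Several neighbouring fragments have been studied without DD. Chen, Madelaine and Martin [2] proved entailment decidable for identity-free sentences built with $\wedge,\exists,\forall$. Lagerkvist and Nordh [8] studied the expressive power of uniqueness quantification in primitive positive definitions. Decidable but non-elementary fragments include the fluted fragment [12] and minimal logic with positive quantification [14]. We know of no earlier decidability result or non-elementary lower bound for conjunctive descriptions.

Our proofs borrow some familiar tools. The source of hardness is Statman's theorem [15, 11]. Recording an evaluation as a sequence of moves with pointers goes back to Hyland and Ong [4] and to Danos, Herbelin and Regnier [3], and the views in Lemma 7 are modelled on those of [4]. The calculus of Section 4 is goal-directed in the manner of uniform proofs [9], and Lemma 6 uses standard Fraïssé–Hintikka types. What is specific to descriptions is that every hypothetical solution can be retracted to a known one. The encoding of Section 3 has to supply that known solution, and the upper bound uses it to forget witnesses.

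## 7 Conclusions

Reasoning with DD remains hard when quantifiers and connectives are taken out of the descriptions. In the negative logics, five literals with bare terms already pose a Tower-complete problem, whereas literals with function terms are decided in polynomial time. An efficient prover based on [5] therefore needs further restrictions on its input, for instance on how nested descriptions depend on one another. On the other hand, conjunction can be admitted without losing decidability in these logics, and Proposition 1 shows that no essentially different connective can be added to it.

We have not settled the following questions:

1. whether $\mathsf{CD}$ is decidable in PFL and PQFL, for which we prove only the lower bound;
2. whether every satisfiable $\mathsf{CD}$-sentence has a finite model;
3. what the exact complexity is at each fixed nesting depth;
4. whether the search for a quasi-model can be replaced by a natural blocking condition for the tableaux of [5].

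## Appendix: Deferred Proofs

### Proof of Lemma 4

For the moment, allow identities in flat formulas. To each conjunctive formula $\varphi$ we assign new variables $\bar z_\varphi$ and a flat formula $F_\varphi$. For any values of the other names, $F_\varphi$ will have exactly one solution $\bar z_\varphi$ if $\varphi$ is true, and none otherwise. To each term $t$ we likewise assign $\bar z_t$ and $F_t$, with 'denotes' in place of 'is true', together with a name $v_t$ holding its value.

- If $t$ is a name, then $\bar z_t$ and $F_t$ are empty, and $v_t=t$.
- For $P(t_1,\dots,t_n)$, concatenate the $\bar z_{t_i}$ and take $\bigwedge_iF_{t_i}\wedge P(v_{t_1},\dots,v_{t_n})$. Identities are treated in the same way. For $\mathtt Et$ take $\bar z_t$ and $F_t$.
- For a conjunction, concatenate the tuples and conjoin the formulas.
- For $t=\imath x\varphi$, let $\bar z_t=x'\bar z'$ be a new copy of $x\bar z_\varphi$. Put $v_t=x'$ and $F_t=[x\bar z_\varphi:=x'\bar z']F_\varphi$.

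The last clause is correct because the solutions $x\bar z_\varphi$ of $F_\varphi$ correspond bijectively to the solutions $x$ of $\varphi$.

It remains to move identities out of blocks, innermost first. Consider an identity that is an item of $\eta$ in $[\bar y:=\bar s]\eta$. If its sides coincide, delete it. If it contains no variable from $\bar y$, move it outside the block.

Otherwise write it as $y_i=v$. Delete it, delete $y_i$ and $s_i$ from the two tuples, and substitute $v$ for $y_i$ in $\eta$. Outside the block, add $s_i=s_j$ if $v$ is $y_j$, and add $s_i=v$ if $v$ is not in $\bar y$. A block with empty tuples is replaced by its body.

Each step preserves equivalence and either removes an identity or lowers its depth. The whole conversion takes polynomial time. ∎

### Proof of Lemma 5

We begin with an observation.

(†) Let $[\bar y:=\bar s]\eta$ be a block, $h$ a map on names, and $\sim'$ a focus. Suppose that $\bar z\neq h\bar s$ and $\bar z\sim'h\bar s$. Then there are a witness $\bar w$ and a map $h'$, differing from $h$ only on the fresh names, such that $h'\bar w=\bar z$ and $h'$ maps each $\sim_{\bar w}$-class injectively into a $\sim'$-class.

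Indeed, let $w_i=s_i$ if $z_i=hs_i$. Otherwise let $w_i$ be a fresh name indexed by the pair $(s_i,z_i)$, and put $h'w_i=z_i$.

*(a)* We prove both statements by simultaneous induction on the derivation. The rules (At) and (∧) are immediate. For (⊥), the assumption on $h$ gives $h\bar z\neq h\bar s$ and $h\bar z\sim'h\bar s$.

For (U), the first premise is covered by the induction hypothesis. Given a witness $\bar w'$ for the image of the block, apply (†) with $\bar z=\bar w'$ and focus $\sim_{\bar w'}$. The induction hypothesis, applied with $h'$ to the premise for $\bar w$, gives the required premise for $\bar w'$.

*(b)* Use induction on depth. Atoms are derived by (At). For a block $[\bar y:=\bar s]\eta\in\Gamma$, the induction hypothesis gives $\Gamma\vdash\eta(\bar s)$. It also gives $\Gamma\cup\langle\eta(\bar w)\rangle\vdash\eta(\bar w)$ for each witness $\bar w$. Apply (⊥) with $\bar z=\bar w$, and then (U).

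*(c)* Use induction on the depth of $\theta$, with a subinduction on the derivation from $\Gamma\cup\langle\theta\rangle$. Recall that $\Gamma$ derives every member of $\langle\theta\rangle$, which settles (At). The rules (∧) and (U), and the rule (⊥) applied to a block in $\Gamma$, follow from the subinduction hypothesis and weakening.

There remains (⊥) applied, with focus $\sim$, to a block $U=[\bar y:=\bar s]\eta\in\langle\theta\rangle$ and a tuple $\bar z$. The subinduction hypothesis gives $\Gamma\vdash\eta(\bar z)$. Apply (†) to $\bar z$ and $\sim$, with $h$ the identity map.

The derivation of $\Gamma\vdash U$ has a premise $\Gamma\cup\langle\eta(\bar w)\rangle\vdash_{\sim_{\bar w}}\bot$ for the resulting witness $\bar w$. By (a), $\Gamma\cup\langle\eta(\bar z)\rangle\vdash_\sim\bot$. Since $\eta(\bar z)$ has smaller depth than $\theta$, the main induction hypothesis gives $\Gamma\vdash_\sim\bot$. ∎
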